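\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\epsilon}{\varepsilon}

\title{Multilayer Lookahead Unrolled: Short Proofs from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer Lookahead is obtained by applying the Lookahead wrapper to SGD several times over. Pushkin and Barba established two main results about it: an $\cO(1/\sqrt{T})$ rate on smooth non-convex functions for two layers, and a formula for its implicit regularizer for any number of layers. Each rests on its own long computation. We derive both from one identity, which writes the iterate as a rescaled SGD sum plus one correction per layer. The rate then follows from the usual descent step and the Cauchy--Schwarz inequality, and the regularizer follows by adding up the coefficients in the identity. The proofs are self-contained and recover the original constants and range of learning rates. The convergence proof also covers any number of layers.
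\end{abstract}

\section{INTRODUCTION}

Many optimizers for neural networks are built by placing an outer loop around stochastic gradient descent (SGD). A basic example is Lookahead \citep{zhang2019}, which lets an inner optimizer take $k$ steps and then keeps only a fraction $\alpha$ of the resulting displacement. \citet{wang2020} proved its convergence on smooth non-convex functions by treating it as a method with two communicating agents, and \citet{chavdarova2020} sharpened the guarantee using the theory of local SGD. Its generalization was studied through algorithmic stability by \citet{zhou2021} and \citet{li2025}. These results concern a single layer.

\citet{pushkin2021} analyzed \emph{Multilayer Lookahead}, in which the inner optimizer is itself a Lookahead. They proved convergence for two layers (their Theorems 1 and 2) and computed the implicit regularizer for $n$ layers (their Theorem 3). For convergence, they encode the method by three synchronization matrices, find a common eigenvector, and carry bounds on the distances between three sets of weights through the nested loops. For the regularizer, they use two inductions over the layers, the second of which propagates a full second-order expansion by conditioning on the samples of each round. We know of no other proofs of these theorems.

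We remove the nesting before making any estimate. Lemma~\ref{lem:identity} is an exact formula for the iterates in which the layers contribute additively. After it, no induction over the layers is needed, and each layer is handled by the same arithmetic series. This gives the following.

1) A short proof of the convergence theorems. It holds for all $n$. For $n=2$, it allows every learning rate that Pushkin and Barba allow, and its bound is never larger than theirs.

2) A short proof of the formula for the implicit regularizer. It does not assume the known formula for SGD, which comes out as the case $n=0$.

\section{METHOD}\label{sec:method}

Fix integers $k_1,\dots,k_n\ge1$ and synchronization parameters $\alpha_1,\dots,\alpha_n\in(0,1]$. Lookahead with $n$ layers, or LA-$n$, is a sequence of \emph{rounds}, each starting from the output of the previous one. A round of LA-$0$ is one SGD step. A round of LA-$n$ from a point $z$ runs $k_n$ rounds of LA-$(n-1)$ from $z$, reaches a point $y$, and outputs $z+\alpha_n(y-z)$.

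Number the SGD steps by $t=0,1,\dots$. Step $t$ starts at a point $x_t$ and moves by $-\gamma_tg_t$, where $\gamma_t>0$ is the learning rate and $g_t$ is a stochastic gradient at $x_t$. The point $x_0\in\mathbb{R}^d$ and the learning rates are deterministic. With $K_0=\beta_0=1$, put
\[
K_p=k_1\cdots k_p,\qquad \beta_p=\alpha_1\cdots\alpha_p,\qquad
w_p=\beta_{p-1}-\beta_p=(1-\alpha_p)\alpha_{p-1}\cdots\alpha_1\ge0,
\]
and write $K=K_n$, $\beta=\beta_n$. A round has $K$ steps, so $x_{rK}$ is the output after $r$ rounds. The results involve three sums:
\begin{equation}\label{eq:constants}
\sum_{p=1}^n w_p=1-\beta,\qquad M:=\sum_{p=1}^n w_pK_p,\qquad D:=\sum_{p=1}^n w_p(K_p-1).
\end{equation}

Cut the time axis into consecutive intervals of length $K_p$, called \emph{$p$-blocks}, and define
\begin{equation}\label{eq:theta}
\theta_t=x_0-\beta\sum_{s=0}^{t-1}\gamma_sg_s,\qquad
S_{p,t}=\sum_{s=K_p\lfloor t/K_p\rfloor}^{t-1}\gamma_sg_s .
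\end{equation}
Thus $S_{p,t}$ collects the $(t\bmod K_p)$ steps already made in the current $p$-block.

\begin{lemma}[Unrolling]\label{lem:identity}
For every $t\ge0$,
\begin{equation}\label{eq:identity}
x_t=\theta_t-\sum_{p=1}^n w_pS_{p,t}.
\end{equation}
In particular, $x_t=\theta_t$ whenever $K$ divides $t$.
\end{lemma}

In words, a step enters the iterate with weight $1=\beta+w_1+\dots+w_n$, and it loses the share $w_p$ when its $p$-block ends. The proof is in Appendix~\ref{app:identity}.

\section{CONVERGENCE ANALYSIS}\label{sec:convergence}

Like \citet{wang2020} and \citet{pushkin2021}, we apply the descent inequality to the auxiliary sequence $\theta_t$ and pay for its distance from $x_t$. This is the perturbed iterate technique \citep{mania2017,stich2018}. Most of the original proof goes into bounding that distance, and this is the part that Lemma~\ref{lem:identity} shortens.

Let $f$ have an $L$-Lipschitz gradient, and let $\Delta=f(x_0)-\inf f$ be finite. Writing $\mathcal F_t$ for the history before step $t$, suppose that
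\begin{equation}\label{eq:noise}
\E[g_t\mid\mathcal F_t]=\nabla f(x_t),\qquad
\E[\norm{g_t-\nabla f(x_t)}^2\mid\mathcal F_t]\le\sigma^2 .
\end{equation}
This covers the independent, unbiased gradients of bounded variance used by Pushkin and Barba. These assumptions are in force throughout the section, and $T=RK$ is the number of steps in $R$ rounds. Our condition on a learning rate $\gamma$ is
\begin{equation}\label{eq:step}
\gamma\beta L+\gamma^2L^2DM\le1 .
\end{equation}

\begin{theorem}\label{thm:1}
Let the learning rates $\gamma_t$ be constant on each round and satisfy \eqref{eq:step}. If $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, then
\[
\frac{\sum_{t<T}\gamma_t\,\E\norm{\nabla f(\theta_t)}^2}{\sum_{t<T}\gamma_t}\longrightarrow0\qquad\text{as }R\to\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:2}
If $\gamma_t=\gamma$ for all $t$ and $\gamma$ satisfies \eqref{eq:step}, then
\begin{equation}\label{eq:bound}
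\frac1T\sum_{t<T}\E\norm{\nabla f(\theta_t)}^2\le
\frac{2\Delta}{\gamma\beta T}+\gamma\beta L\sigma^2+\gamma^2L^2\sigma^2(1-\beta)D .
\end{equation}
In particular, if $\gamma_*>0$ satisfies \eqref{eq:step} and $\gamma=\gamma_*/\sqrt T$, the right side equals
\[
\frac{2\Delta+\gamma_*^2\beta^2L\sigma^2}{\gamma_*\beta\sqrt T}+\frac{\gamma_*^2L^2\sigma^2(1-\beta)D}{T}=\cO\Big(\frac1{\sqrt T}\Big).
\]
\end{theorem}

The next corollary shows that these statements contain Theorems 1 and 2 of \citet{pushkin2021}. Its three parts concern their auxiliary sequence, their learning rate condition, and their bound.

\begin{corollary}\label{cor:two}
Let $n=2$, and put $u=(1-\alpha_1)\alpha_2$, $v=1-\alpha_2$, $q=\alpha_1(1-\alpha_2)k_2$.

(a) If $y_t$ and $z_t$ are the middle and outer weights, that is, the starting points of the current $1$-block and $2$-block, then $\theta_t=\alpha_1\alpha_2x_t+(1-\alpha_1)\alpha_2y_t+(1-\alpha_2)z_t$.

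(b) Condition \eqref{eq:step} holds whenever $\gamma\alpha_1\alpha_2L+2\gamma^2L^2k_1^2(u^2+2v^2+2q^2)\le1$.

(c) The last term of \eqref{eq:bound} is at most $2\gamma^2L^2\sigma^2k_1\big(u^2+2v^2+\tfrac43q^2\big)$.
\end{corollary}

The proofs are in Appendix~\ref{app:convergence}. Since $(1-\beta)D\le(1-\beta)^2(K-1)$, the last term of \eqref{eq:bound} grows at most linearly in $k_2$, while the original term in (c) is quadratic in $k_2$. Like the original bound, \eqref{eq:bound} does not show an advantage over SGD with learning rate $\gamma\beta$.

\section{GENERALIZATION ANALYSIS}

\subsection{Previous Results}

Backward error analysis describes a discrete method by a modified differential equation, found by matching Taylor expansions \citep{hairer2006}. When this equation is the gradient flow of a function $\tilde f$, the difference $\tilde f-f$ is the \emph{implicit regularizer} of the method. \citet{barrett2020} computed it for gradient descent, and \citet{smith2021} for the mean iterate of shuffled SGD. \citet{cattaneo2025} treated methods such as momentum, whose updates combine past gradients.

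We borrow one further idea: averaged over the order of two mini-batches, the Hessian of one applied to the gradient of the other is half the gradient of the inner product of their gradients. It appears in \citet{nichol2018}, \citet{smith2021} and \citet{dandi2021}, and Pushkin and Barba use it inside their induction. With Lemma~\ref{lem:identity}, we need it only once.

\subsection{Implicit Regularizer of Multilayer Lookahead}

Shuffle a finite data set uniformly into $m$ mini-batches of equal size, with losses $f_0,\dots,f_{m-1}$. The random tuple $(f_0,\dots,f_{m-1})$ is exchangeable and takes finitely many values, and its average is always the full loss $f$. During an epoch, $g_t=\nabla f_t(x_t)$ and $\gamma_t=\gamma$. In the notation of Pushkin and Barba,
\[
AN(y)=\E\norm{\nabla f_0(y)}^2,\qquad AI(y)=\E\langle\nabla f_0(y),\nabla f_1(y)\rangle ,
\]
with $AI=0$ if $m=1$. Their Taylor expansions leave the smoothness of the losses implicit, and we take the losses to be $C^3$. The symbol $\cO$ refers to $\gamma\to0$ with everything else fixed.

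\begin{theorem}[Pushkin and Barba]\label{thm:3}
Let $K$ divide $m$, so that $x_m$ is the output of LA-$n$ after one epoch. Define
\begin{equation}\label{eq:modified}
\tilde f=f+\frac{\gamma\,\alpha_1\cdots\alpha_n}{4}\,AN
-\frac\gamma4\sum_{p=1}^n(1-\alpha_p)\alpha_{p-1}\cdots\alpha_1\,(k_p\cdots k_1-1)\,AI .
\end{equation}
Then the solution of $\dot y=-\nabla\tilde f(y)$, $y(0)=x_0$, satisfies
\[
y(\gamma\beta m)=\E[x_m]+\cO(\gamma^3).
\]
Moreover, for small $\gamma$, adding a suitable $\cO(\gamma^2)$ term to $\tilde f$ makes $y(\gamma\beta m)=\E[x_m]$ hold exactly.
\end{theorem}

The proof is in Appendix~\ref{app:regularizer}. The original theorem is stated as an equality with an unspecified $\cO(\gamma^2)$ term in $\tilde f$, and its proof establishes the first assertion above. We include the second assertion to cover the literal statement too. The added term is linear in $y$ and may depend on $x_0$.

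The sum in \eqref{eq:modified} is the constant $D$ from \eqref{eq:bound}. Lemma~\ref{lem:identity} explains where it comes from: the gradients in $(\theta_t-x_t)/\gamma$ have total weight $\sum_pw_p(t\bmod K_p)$, and the average of this weight over a round is $D/2$.

\section{CONCLUSION}

The iterate of Multilayer Lookahead differs from a rescaled SGD sum by one partial sum of gradients per layer. The second moment of this difference gives the convergence rate, and its total weight gives the implicit regularizer. One constant, $D$, governs both the extra noise term in the convergence bound and the strength of the gradient alignment term in the regularizer.

\begin{thebibliography}{14}

\bibitem[Barrett and Dherin(2020)]{barrett2020}
D.~G.~T. Barrett and B.~Dherin. Implicit gradient regularization. arXiv:2009.11162, 2020.

\bibitem[Cattaneo and Shigida(2025)]{cattaneo2025}
M.~D. Cattaneo and B.~Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132, 2025.

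\bibitem[Chavdarova et~al.(2020)]{chavdarova2020}
T.~Chavdarova, M.~Pagliardini, S.~U. Stich, F.~Fleuret, and M.~Jaggi. Taming GANs with Lookahead-Minmax. arXiv:2006.14567, 2020.

\bibitem[Dandi et~al.(2021)]{dandi2021}
Y.~Dandi, L.~Barba, and M.~Jaggi. Implicit gradient alignment in distributed and federated learning. arXiv:2106.13897, 2021.

\bibitem[Hairer et~al.(2006)]{hairer2006}
E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem[Li and Lei(2025)]{li2025}
K.~Li and Y.~Lei. Generalization and optimization of SGD with Lookahead. arXiv:2509.15776, 2025.

\bibitem[Mania et~al.(2017)]{mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4):2202--2229, 2017.

\bibitem[Nichol et~al.(2018)]{nichol2018}
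A.~Nichol, J.~Achiam, and J.~Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

\bibitem[Pushkin and Barba(2021)]{pushkin2021}
D.~Pushkin and L.~Barba. Multilayer Lookahead: a nested version of Lookahead. arXiv:2110.14254, 2021.

\bibitem[Smith et~al.(2021)]{smith2021}
S.~L. Smith, B.~Dherin, D.~G.~T. Barrett, and S.~De. On the origin of implicit regularization in stochastic gradient descent. arXiv:2101.12176, 2021.

\bibitem[Stich(2018)]{stich2018}
S.~U. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767, 2018.

\bibitem[Wang et~al.(2020)]{wang2020}
J.~Wang, V.~Tantia, N.~Ballas, and M.~Rabbat. Lookahead converges to stationary points of smooth non-convex functions. In \emph{ICASSP}, pp.~8604--8608, 2020.

\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba. Lookahead optimizer: $k$ steps forward, 1 step back. arXiv:1907.08610, 2019.

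\bibitem[Zhou et~al.(2021)]{zhou2021}
P.~Zhou, H.~Yan, X.-T. Yuan, J.~Feng, and S.~Yan. Towards understanding why Lookahead generalizes better than SGD and beyond. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix
\section{MISSING PROOFS}

\subsection{Proof of Lemma \ref{lem:identity}}\label{app:identity}

We use induction on $n$. For $n=0$ the claim is the definition of SGD. Let $n\ge1$, and consider a round starting at time $\tau$, which is a multiple of every $K_p$. By the induction hypothesis, at time $t\in[\tau,\tau+K]$ the inner run of LA-$(n-1)$ is at
\begin{equation}\label{eq:inner}
x_\tau-\beta_{n-1}\sum_{s=\tau}^{t-1}\gamma_sg_s-\sum_{p=1}^{n-1}w_pS_{p,t}.
\end{equation}
At $t=\tau+K$ the last sum vanishes, and the synchronization multiplies the displacement by $\alpha_n$. So $x_{\tau+K}-x_\tau=\theta_{\tau+K}-\theta_\tau$, and therefore $x_\tau=\theta_\tau$ at the start of every round. For $t<\tau+K$, the point \eqref{eq:inner} is $x_t$, and its first two terms equal $\theta_\tau-\beta_{n-1}S_{n,t}=\theta_t-w_nS_{n,t}$. \qed

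\subsection{Proofs for Section \ref{sec:convergence}}\label{app:convergence}

All expectations below are finite: by \eqref{eq:noise} and the Lipschitz continuity of $\nabla f$, each step preserves square integrability.

\subsubsection{Main Lemma}

\begin{lemma}\label{lem:main}
If the learning rates are constant on each round and satisfy \eqref{eq:step}, then
\begin{equation}\label{eq:main}
\sum_{t<T}\gamma_t\,\E\norm{\nabla f(\theta_t)}^2\le\frac{2\Delta}\beta
+\sigma^2\sum_{t<T}\gamma_t\Big(\gamma_t\beta L+\gamma_t^2L^2(1-\beta)D\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a round $I=\{\tau,\dots,\tau+K-1\}$ with learning rate $\gamma$. For $B\subseteq I$, put $G_B=\sum_{t\in B}\E\norm{\nabla f(x_t)}^2$.

\emph{Distance.} Let $t$ lie in a $p$-block $B\subseteq I$, and let $j=t\bmod K_p$. Then $S_{p,t}/\gamma$ is a sum of $j$ gradients $\nabla f(x_s)$ and $j$ errors $g_s-\nabla f(x_s)$. The gradients sum to a vector with second moment at most $jG_B$, by Cauchy--Schwarz. The errors are orthogonal in $L^2$ by \eqref{eq:noise}, so their sum has second moment at most $j\sigma^2$. This gives the standard estimate $\E\norm{S_{p,t}}^2\le2j\gamma^2(\sigma^2+G_B)$, which Pushkin and Barba also use. Since $\sum_{j<K_p}2j=K_p(K_p-1)$ and $I$ consists of $K/K_p$ such blocks,
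\[
\sum_{t\in I}\E\norm{S_{p,t}}^2\le\gamma^2(K_p-1)(K\sigma^2+K_pG_I).
\]
Apply Cauchy--Schwarz to \eqref{eq:identity}, noting that $S_{p,t}=0$ if $K_p=1$, and then use \eqref{eq:constants}:
\begin{equation}\label{eq:distance}
\sum_{t\in I}\E\norm{\theta_t-x_t}^2
\le D\sum_{p:\,K_p>1}\frac{w_p}{K_p-1}\sum_{t\in I}\E\norm{S_{p,t}}^2
\le\gamma^2D\big((1-\beta)K\sigma^2+MG_I\big).
\end{equation}

\emph{Descent.} Since $\theta_{t+1}=\theta_t-\gamma\beta g_t$, smoothness and \eqref{eq:noise} give
\[
2\,\E\langle\nabla f(\theta_t),\nabla f(x_t)\rangle
\le\frac2{\gamma\beta}\E[f(\theta_t)-f(\theta_{t+1})]+\gamma\beta L\big(\E\norm{\nabla f(x_t)}^2+\sigma^2\big).
\]
By the identity $2\langle a,b\rangle=\norm a^2+\norm b^2-\norm{a-b}^2$, the left side is at least
\[
\E\norm{\nabla f(\theta_t)}^2+\E\norm{\nabla f(x_t)}^2-L^2\,\E\norm{\theta_t-x_t}^2 .
\]
Summing over $t\in I$ and inserting \eqref{eq:distance} yields
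\begin{align*}
\sum_{t\in I}\E\norm{\nabla f(\theta_t)}^2\le{}&\frac2{\gamma\beta}\E[f(\theta_\tau)-f(\theta_{\tau+K})]
+K\sigma^2\big(\gamma\beta L+\gamma^2L^2(1-\beta)D\big)\\
&-\big(1-\gamma\beta L-\gamma^2L^2DM\big)G_I .
\end{align*}
By \eqref{eq:step}, the last term can be dropped. Multiply by $\gamma$ and add over the rounds. The differences of function values telescope to at most $\Delta$, which proves \eqref{eq:main}.
\end{proof}

\subsubsection{Proofs of the Stated Results}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Divide \eqref{eq:main} by $\sum_{t<T}\gamma_t$. For a constant learning rate, this is \eqref{eq:bound}. The choice $\gamma_*/\sqrt T$ is allowed because the left side of \eqref{eq:step} increases with $\gamma$. In the setting of Theorem~\ref{thm:1}, the first term on the right tends to zero since $\sum_t\gamma_t=\infty$. So does the second, as it is a weighted average of a sequence tending to zero, with weights whose sum diverges.
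\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
(a) We have $y_t=x_t+S_{1,t}$. Lemma~\ref{lem:identity} then gives
\[
\alpha_1x_t+(1-\alpha_1)y_t=\theta_t-w_2S_{2,t},\qquad z_t=\theta_t+\beta S_{2,t}.
\]
Average these with weights $\alpha_2$ and $1-\alpha_2$, and use $\alpha_2w_2=(1-\alpha_2)\beta$.

(b), (c) Here $w_1\le1-\beta=u+v$ and $w_2K_2=k_1q$, so $D\le M\le k_1(u+v+q)$. Cauchy--Schwarz gives $(a+b+c)^2\le2(a^2+2b^2+2c^2)$. Hence
\begin{align*}
DM&\le k_1^2(u+v+q)^2\le2k_1^2(u^2+2v^2+2q^2),\\
(1-\beta)D&\le k_1(u+v)(u+v+q)\le k_1\big(u+v+\tfrac q2\big)^2\le2k_1\big(u^2+2v^2+\tfrac12q^2\big).
\end{align*}
The first line proves (b), and the second proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}\label{app:regularizer}

Put $\epsilon=\gamma\beta m$ and $\Phi=\frac14(\beta\,AN-D\,AI)$, so that $\tilde f=f+\gamma\Phi$. Derivatives written without an argument are evaluated at $x_0$.

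\emph{The optimizer.} Each of the $m$ steps has size $\cO(\gamma)$, so $g_s=\nabla f_s+\cO(\gamma)$. By Lemma~\ref{lem:identity}, there are deterministic numbers $a_{ts}$, independent of $\gamma$, with
\[
x_t=x_0-\gamma\sum_{s<t}a_{ts}\nabla f_s+\cO(\gamma^2),\qquad
\sum_{s<t}a_{ts}=\beta t+\sum_{p=1}^nw_p\,(t\bmod K_p).
\]
The lemma also gives $x_m=x_0-\gamma\beta\sum_{t<m}\nabla f_t(x_t)$. Expanding each gradient around $x_0$,
\[
x_m=x_0-\epsilon\nabla f+\gamma^2\beta\sum_{s<t<m}a_{ts}\,\nabla^2f_t\,\nabla f_s+\cO(\gamma^3),
\]
uniformly over the finitely many shuffles. By exchangeability, all these products have the same mean:
\[
\E[\nabla^2f_t\,\nabla f_s]=\tfrac12\E[\nabla^2f_t\,\nabla f_s+\nabla^2f_s\,\nabla f_t]=\tfrac12\nabla AI\qquad(s\ne t).
\]
So only the sum of the $a_{ts}$ matters. Over $0\le t<m$, the average of $t$ is $(m-1)/2$, and the average of $t\bmod K_p$ is $(K_p-1)/2$. Thus $\sum_{s<t<m}a_{ts}=\frac m2\big(\beta(m-1)+D\big)$, and
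\begin{equation}\label{eq:mean}
\E[x_m]=x_0-\epsilon\nabla f+\frac{\epsilon\gamma}4\big(\beta(m-1)+D\big)\nabla AI+\cO(\gamma^3).
\end{equation}

\emph{The flow.} For a vector $c$ with $\norm c\le\gamma$, let $y_c$ be the gradient flow of $\tilde f+\langle c,\cdot\rangle$ from $x_0$. Near $x_0$, its vector field is bounded and Lipschitz, uniformly in $c$ and in $\gamma\le1$. So for small $\gamma$, the solution exists on $[0,\epsilon]$, depends continuously on $c$, and equals $x_0+\cO(\gamma)$. Substituting this into the differential equation gives $y_c(s)=x_0-s\nabla f+\cO(\gamma^2)$. Substituting once more and integrating,
\begin{equation}\label{eq:flow}
y_c(\epsilon)=x_0-\epsilon\nabla f+\frac{\epsilon^2}2\nabla^2f\,\nabla f-\epsilon\gamma\nabla\Phi-\epsilon c+\cO(\gamma^3),
\end{equation}
uniformly in $c$. Expanding $\norm{\sum_t\nabla f_t(y)}^2$ and taking expectations gives $m\norm{\nabla f(y)}^2=AN(y)+(m-1)AI(y)$ for all $y$. Differentiating this,
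\[
\frac{\epsilon^2}2\nabla^2f\,\nabla f=\frac{\epsilon\gamma\beta}4\big(\nabla AN+(m-1)\nabla AI\big).
\]
The $\nabla AN$ terms in \eqref{eq:flow} therefore cancel, and the $\nabla AI$ terms match \eqref{eq:mean}:
\begin{equation}\label{eq:match}
y_c(\epsilon)=\E[x_m]-\epsilon c+\cO(\gamma^3).
\end{equation}
Taking $c=0$ proves the first assertion.

\emph{Exact equality.} By \eqref{eq:match}, the continuous map $c\mapsto c+(y_c(\epsilon)-\E[x_m])/\epsilon$ is uniformly $\cO(\gamma^2)$ on the closed ball $\norm c\le\gamma$. For small $\gamma$ it maps this ball into itself, so it has a fixed point by Brouwer's theorem. This fixed point satisfies $c=\cO(\gamma^2)$ and $y_c(\epsilon)=\E[x_m]$. \qed

\end{document}
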